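# A Short Proof of the Distance Estimate for Surrogate Functional Based Subspace Correction

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

Subspace correction methods for total variation minimization were developed in [3, 4, 5]. They decrease the energy, but since the total variation is neither smooth nor additive, their accumulation points need not be minimizers; see [8] for a counterexample and [7, Section 1] for a recent overview. For discrete, coercive problems with a mixed $\ell^1$-$\ell^2$ data term, Hintermüller and Langer bounded the distance to a minimizer by means of the Lagrange multipliers of the subspace problems. They treated exact subspace minimization in [5], and finitely many surrogate steps per subspace in [6, Theorem 1].

In this paper we give a simpler proof of the latter theorem. The only earlier proof known to us is the one in [6]. It follows the subspace components of the iterates, shows that their inner increments vanish, and identifies their limits, referring to [3, 4, 5] for several of these steps. The resulting inequality still contains the surrogate term, which is then absorbed under restrictions on the parameters.

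We remove the surrogate term at the start. Its gradient tends to zero along the iteration, so *every accumulation point of the multipliers is, up to sign, a subgradient of the energy itself*. Both multiplier estimates then follow from the single inequality (10), with better constants and without those restrictions. The components of the iterates play no role, and we quote only the elementary calculus of subdifferentials. We also prove that the constant $\beta$ of the theorem is independent of the weight of the $\ell^2$-term. In [6] this is attributed to coercivity, but arbitrarily large weights need an additional argument; see Remark 1.

The ingredients are classical. The use of multipliers to measure the error is due to [5, 6], and the descent property of surrogate steps appears in [1, 4]. First-order agreement between a surrogate and its functional is a standard tool for proximal gradient and block majorization methods [9, 11]. The linear contraction argument in Proposition 2 is the usual one for paracontractions [2]; see [10] for sharp contraction factors of successive subspace correction. The algorithms are unchanged, and we refer to [6] for numerical experiments.

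## 2 Notations

Let $\Omega$ be an $N\times N$ grid with step-size $h$, and equip $H=\mathbb{R}^{N\times N}$ with the scalar product $\langle u,v\rangle=h^2\sum_{x\in\Omega}u(x)v(x)$. The associated $\ell^2(\Omega)$-norm and the induced operator norm are both written $\|\cdot\|$. With $\nabla$ the forward difference gradient and $|\cdot|$ the Euclidean norm, we set
$$\|u\|_{\ell^1(\Omega)}=h^2\sum_{x\in\Omega}|u(x)|,\qquad \varphi(|\nabla u|)(\Omega)=h^2\sum_{x\in\Omega}\varphi(|\nabla u(x)|).$$
The adjoint of an operator $T$ is $T^*$. A functional is *coercive* if its sublevel sets are bounded.

For a convex functional $F$, the relation $p\in\partial F(u)$ means that $F(v)\ge F(u)+\langle p,v-u\rangle$ for all $v\in H$. We use two standard facts [12, Theorems 23.8 and 25.1]. The *sum rule* $\partial(F+G)=\partial F+\partial G$ holds for proper convex $F$ and $G$ if one of them is finite everywhere. The only subgradient of a differentiable convex $F$ at $u$ is its gradient $F'(u)$.

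## 3 Subspace Correction Approaches

The functional considered in [6] is
$$J(u)=R(u)+\alpha_T\|Tu-g_T\|^2,\qquad R(u):=\alpha_S\|Su-g_S\|_{\ell^1(\Omega)}+\varphi(|\nabla u|)(\Omega). \tag{1}$$
Here $S,T:H\to H$ are linear, $g_S,g_T\in H$, and $\alpha_S,\alpha_T\ge0$. The function $\varphi$ is convex and nondecreasing on $[0,\infty)$, with $\varphi(0)=0$ and $cz-b\le\varphi(z)\le cz+b$ for some $c>0$, $b\ge 0$. Its slopes on $[0,\infty)$ thus lie in $[0,c]$. Hence $R$ is nonnegative, convex and Lipschitz continuous, say with constant $\Lambda$.

By the sum rule, every $p\in\partial J(u)$ has the form
$$p=\xi+2\alpha_TT^*(Tu-g_T),\qquad \xi\in\partial R(u),\quad\|\xi\|\le\Lambda. \tag{2}$$
Expanding the square in (1) therefore gives
$$J(v)\ge J(u)+\langle p,v-u\rangle+\alpha_T\|T(v-u)\|^2\qquad\text{for all } v\in H,\ p\in\partial J(u). \tag{3}$$

We let $\alpha_T$ vary, keep all other data and algorithmic parameters fixed, and assume throughout:

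**(C)** $\alpha_T$ ranges over $[\alpha_0,\infty)$, where $\alpha_0\ge0$ is a weight for which $J$ is coercive.

Then $J$ is coercive on this whole range. In [6], coercivity is a standing assumption for weights with $\alpha_S+\alpha_T\ge\tau>0$, and the theorem supposes $\alpha_S\ge\tau$, so that every $\alpha_T\ge0$ is admissible. This is the case $\alpha_0=0$. If coercivity is granted only for one given weight, that weight serves as $\alpha_0$.

Let $H=V_1+V_2$ with subspaces $V_i$, and let $\pi_i$ be the orthogonal projection onto $V_i$. For $\delta>\|T\|^2$ the surrogate functional is
$$J^s(v,a)=J(v)+q(v-a),\qquad q(s):=\alpha_T\left(\delta\|s\|^2-\|Ts\|^2\right).$$
The quadratic form $q$ is positive definite if $\alpha_T>0$ and zero otherwise. A *step in $V_i$* replaces $a\in H$ by any minimizer $w$ of $J^s(\cdot,a)$ over $a+V_i$. Comparing $w$ with $a$ yields
$$J(w)+q(w-a)\le J(a). \tag{4}$$
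The sum rule, applied with the indicator function of $a+V_i$, provides a *multiplier* $\eta\in V_i^\perp$ with $0\in\partial J^s(\cdot,a)(w)+\eta$. Since $q$ is convex and differentiable, this inclusion is equivalent to
$$-\eta-q'(w-a)\in\partial J(w). \tag{5}$$

Fix $u^{(0)}\in H$ and integers $L,M\ge1$. The alternating algorithm is
$$u^{(n)}\ \xrightarrow{\ L\text{ steps in }V_1\ }\ w_1^{(n)}\ \xrightarrow{\ M\text{ steps in }V_2\ }\ w_2^{(n)}=:u^{(n+1)}, \tag{6}$$
and the parallel algorithm is
$$u^{(n)}\ \xrightarrow{\ L\text{ steps in }V_1\ }\ w_1^{(n)},\qquad u^{(n)}\ \xrightarrow{\ M\text{ steps in }V_2\ }\ w_2^{(n)},\qquad u^{(n+1)}:=\frac{w_1^{(n)}+w_2^{(n)}}{2}. \tag{7}$$
In both cases $\eta_i^{(n)}$ denotes any multiplier of the last step leading to $w_i^{(n)}$.

These are the algorithms (4) and (5) of [6] and, up to an index shift, the multipliers (6)–(8) of [6]. There $u^{(n)}$ is split by a partition of unity into components $\tilde u_i^{(n)}\in V_i$, and each step updates one component. As that component ranges over $V_i$, the sum of the two ranges over $a+V_i$, where $a$ is their current sum. We have recorded only the sums.

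### 3.1 Convergence Properties

We first identify the limits of the multipliers, then give a bound which is uniform in $\alpha_T$, and finally deduce the theorem. All statements apply to both (6) and (7).

**Proposition 1.** *Assume (C) and fix $\alpha_T$. Then $J(u^{(n)})$ is nonincreasing, with limit $J_\infty$, and the sequences $(u^{(n)})_n$ and $(\eta_i^{(n)})_n$, $i=1,2$, are bounded. For each accumulation point $\eta$ of $(\eta_i^{(n)})_n$ there is an accumulation point $\bar u$ of $(u^{(n)})_n$ with $-\eta\in\partial J(\bar u)$.*

*Proof.* Fix $i$, write $w_n=w_i^{(n)}$ and $\eta_n=\eta_i^{(n)}$, and let $s_n$ be the increment of the last step leading to $w_n$. By (4) no step increases $J$. Hence $J(u^{(n+1)})\le\frac12\big(J(w_n)+J(u^{(n)})\big)$, where for (7) we also use the convexity of $J$. Together with (4) this gives
$$2J(u^{(n+1)})-J(u^{(n)})\le J(w_n)\le J(w_n)+q(s_n)\le J(u^{(n)}). \tag{8}$$
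Thus $J(u^{(n)})$ decreases to some $J_\infty\ge0$, and both ends of (8) tend to $J_\infty$. It follows that $J(w_n)\to J_\infty$ and $q(s_n)\to0$, whence $q'(s_n)\to0$. Coercivity bounds $u^{(n)}$ and $w_n$, and then (5) and (2) bound $\eta_n$.

Put $y_n=u^{(n+1)}$ in the case of algorithm (6) with $i=2$, and $y_n=u^{(n)}$ otherwise. Then $w_n-y_n\in V_i$ is orthogonal to $\eta_n$, so (5) reads
$$J(v)\ge J(w_n)-\langle\eta_n,v-y_n\rangle-\langle q'(s_n),v-w_n\rangle\qquad\text{for all }v\in H.$$
Choose a subsequence along which $\eta_n\to\eta$ and $y_n$ converges to some $\bar u$. By continuity $J(\bar u)=J_\infty$, so in the limit $J(v)\ge J(\bar u)-\langle\eta,v-\bar u\rangle$ for all $v\in H$. $\square$

The next proposition is needed only to make $\beta$ independent of $\alpha_T$.

**Proposition 2.** *Under (C), the sets $\{v\in H: J(v)\le J_\infty\}$ lie in a ball which does not depend on $\alpha_T\ge\alpha_0$.*

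*Proof.* Projecting $g_T$ orthogonally onto $\operatorname{Range}(T)$ changes $J$ by an additive constant, which affects neither the iterates nor these sets. So assume $g_T\in\operatorname{Range}(T)$. All $O$-constants below are independent of $\alpha_T$ and $n$. Since $J$ dominates the coercive functional with weight $\alpha_0$, and $J_\infty\le J(u^{(n)})$, it suffices to find for each $\alpha_T$ one index $n$ with $J(u^{(n)})=O(1)$. For $\alpha_T\le1$ take $n=0$.

Let $\alpha_T>1$. By (5) and (2), a step in $V_i$ satisfies $2\alpha_T\big(\delta(w-a)+T^*(Ta-g_T)\big)=-\eta-\xi$ with $\|\xi\|\le\Lambda$. Applying $\pi_i$ removes $\eta$ and gives
$$\begin{aligned} w-a&=-\delta^{-1}\pi_iT^*(Ta-g_T)+O(1/\alpha_T),\\ Tw-g_T&=K_i(Ta-g_T)+O(1/\alpha_T),\qquad K_i:=I-\delta^{-1}T\pi_iT^*. \end{aligned} \tag{9}$$
Each iteration consists of $L+M$ steps. Hence the residuals $r_n=Tu^{(n)}-g_T\in\operatorname{Range}(T)$ satisfy
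$$r_{n+1}=Kr_n+O(1/\alpha_T),\qquad u^{(n+1)}-u^{(n)}=O(\|r_n\|+1/\alpha_T),$$
with $K=K_2^MK_1^L$ for (6) and $K=\frac12(K_1^L+K_2^M)$ for (7).

Each $K_i$ is symmetric with eigenvalues in $(0,1]$. So $\|K_ir\|<\|r\|$ unless $K_ir=r$, that is, unless $\pi_iT^*r=0$. Consequently $\|Kr\|<\|r\|$ unless $T^*r$ is orthogonal to $V_1+V_2=H$, which for $r\in\operatorname{Range}(T)$ means $r=0$. By compactness there is $\theta\in(0,1)$ with $\|Kr\|\le\theta\|r\|$ on $\operatorname{Range}(T)$. Like $K$, it does not depend on $\alpha_T$.

Therefore both $r_n$ and $u^{(n+1)}-u^{(n)}$ are $O(\theta^n+1/\alpha_T)$. At $n=\lceil\alpha_T\rceil$ we obtain $r_n=O(1/\alpha_T)$ and, by summing the increments, $u^{(n)}=O(1)$. Thus $J(u^{(n)})=R(u^{(n)})+\alpha_T\|r_n\|^2=O(1)$. $\square$

*Remark 1.* For $\alpha_T$ in a bounded interval the choice $n=0$ works, and the proof ends after its first paragraph. For large weights the initial energy is not enough. Indeed, suppose that $T$ is singular and $Tu^{(0)}\ne g_T\in\operatorname{Range}(T)$. Then each point of the unbounded set $\{v:Tv=g_T\}$ belongs to $\{J\le J(u^{(0)})\}$ once $\alpha_T$ is large.

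We now obtain [6, Theorem 1], with the same numbering of the items. They are stated there as alternatives; here each holds under its own hypotheses.

**Theorem 1.** *Assume (C). Let $u^*$ minimize $J$, and let $u^{(\infty)}$, $\eta_1^{(\infty)}$, $\eta_2^{(\infty)}$ be any accumulation points of the sequences $(u^{(n)})_n$, $(\eta_1^{(n)})_n$, $(\eta_2^{(n)})_n$ from (6) or (7). Put $\rho=J(u^{(\infty)})-J(u^*)$ and $\|\hat\eta\|=\min\{\|\eta_1^{(\infty)}\|,\|\eta_2^{(\infty)}\|\}$.*

1. *If $\rho=0$, which is the case whenever $\|\hat\eta\|=0$, then $u^{(\infty)}$ minimizes $J$.*
2. *There is a constant $\beta>0$, independent of $\alpha_T\ge\alpha_0$ and of the choice of $u^{(\infty)}$, with $\|u^{(\infty)}-u^*\|\le\beta$.*
3. *For any such $\beta$ we have $\rho\le\beta\|\hat\eta\|$. If $0<\gamma\le\rho$, then*
$$\|u^{(\infty)}-u^*\|\le\frac{\beta^2\|\hat\eta\|}{\gamma}.$$
*In particular, if also $\alpha_T<\frac{\gamma}{\beta^2\delta}$, then $\|u^{(\infty)}-u^*\|\le\frac{\beta^2\|\hat\eta\|}{\gamma-\alpha_T\delta\beta^2}$.*
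4. *If $\alpha_T>0$ and the smallest eigenvalue $\sigma$ of $T^*T$ is positive, then*
$$\|u^{(\infty)}-u^*\|\le\frac{\|\hat\eta\|}{2\alpha_T\sigma}.$$
*In particular, if also $\delta<2\sigma$, then $\|u^{(\infty)}-u^*\|\le\frac{\|\hat\eta\|}{\alpha_T(2\sigma-\delta)}$.*

*Proof.* Let $\hat\eta$ be one of $\eta_1^{(\infty)},\eta_2^{(\infty)}$ of least norm. Proposition 1 gives an accumulation point $\bar u$ of $(u^{(n)})_n$ with $-\hat\eta\in\partial J(\bar u)$, and $J(\bar u)=J_\infty=J(u^{(\infty)})$. Put $t=\|\bar u-u^*\|$, and let $\sigma\ge0$ be the smallest eigenvalue of $T^*T$. Apply (3) with $(u,p,v)=(u^*,0,u^{(\infty)})$ and with $(u,p,v)=(\bar u,-\hat\eta,u^*)$. By the Cauchy–Schwarz inequality,
$$\alpha_T\sigma\|u^{(\infty)}-u^*\|^2\ \le\ \rho\ \le\ \|\hat\eta\|\,t-\alpha_T\sigma t^2. \tag{10}$$

1. The equality $\rho=0$ says that $u^{(\infty)}$ is a minimizer, and by (10) it holds if $\hat\eta=0$.
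2. The point $u^*$ and all accumulation points of $(u^{(n)})_n$ lie in $\{J\le J_\infty\}$. Take for $\beta$ the diameter of the ball in Proposition 2.
3. Item 2, applied to $\bar u$, gives $t\le\beta$, so $\rho\le\beta\|\hat\eta\|$ by (10). For $0<\gamma\le\rho$ this yields $\|u^{(\infty)}-u^*\|\le\beta\le\beta^2\|\hat\eta\|/\gamma$.
4. Maximizing over $t$ bounds the right-hand side of (10) by $\|\hat\eta\|^2/(4\alpha_T\sigma)$. Divide by $\alpha_T\sigma$ and take square roots.

The last assertions of items 3 and 4, which are the bounds of [6], follow by decreasing the denominators. $\square$

*Remark 2.* Since $\delta>\|T\|^2\ge\sigma$, the constant $1/(2\alpha_T\sigma)$ in item 4 is less than half of that in [6] whenever the latter applies. Moreover, the condition $\|T\|^2<\delta<2\sigma$ of [6] requires $T^*T$ to have condition number below $2$, whereas the first bound in item 4 holds for every invertible $T$ and every $\alpha_T>0$.

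## References

1. Daubechies, I., Defrise, M., De Mol, C.: An iterative thresholding algorithm for linear inverse problems with a sparsity constraint. Comm. Pure Appl. Math. **57**, 1413–1457 (2004)
2. Elsner, L., Koltracht, I., Neumann, M.: On the convergence of asynchronous paracontractions with application to tomographic reconstruction from incomplete data. Linear Algebra Appl. **130**, 65–82 (1990)
3. Fornasier, M., Langer, A., Schönlieb, C.B.: A convergent overlapping domain decomposition method for total variation minimization. Numer. Math. **116**, 645–685 (2010)
4. Fornasier, M., Schönlieb, C.B.: Subspace correction methods for total variation and $\ell_1$-minimization. SIAM J. Numer. Anal. **47**, 3397–3428 (2009)
5. Hintermüller, M., Langer, A.: Subspace correction methods for a class of nonsmooth and nonadditive convex variational problems with mixed $L^1/L^2$ data-fidelity in image processing. SIAM J. Imaging Sci. **6**, 2134–2173 (2013)
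6. Hintermüller, M., Langer, A.: Surrogate functional based subspace correction methods for image processing. In: Domain Decomposition Methods in Science and Engineering XXI. Springer, Cham (2014)
7. Langer, A., Runft, M., Rahman, T., Tai, X.C., Wu, B.: Functional analysis and parallel domain decomposition for the TV-Stokes model. Preprint, arXiv:2602.17494
8. Lee, C.O., Nam, C.: Primal domain decomposition methods for the total variation minimization, based on dual decomposition. SIAM J. Sci. Comput. **39**, B403–B423 (2017)
9. Nesterov, Y.: Gradient methods for minimizing composite objective function. CORE Discussion Paper 2007/76 (2007)
10. Park, J.: A sharp convergence estimate for successive subspace correction methods for composite quadratic optimization. Preprint, arXiv:2612.49630
11. Razaviyayn, M., Hong, M., Luo, Z.Q.: A unified convergence analysis of block successive minimization methods for nonsmooth optimization. SIAM J. Optim. **23**, 1126–1153 (2013)
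12. Rockafellar, R.T.: Convex Analysis. Princeton University Press, Princeton, NJ (1970)
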